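# When the relaxed linear program returns the optimal policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming is a classical route to the optimal $q$-function of a control problem. The relaxed linear program (RLP) of Martinelli, Gargiani and Lygeros is a smaller program, obtained by exchanging an expectation with a minimum. For stochastic systems, it is known to return the optimal policy when the dynamics are affine and the cost is quadratic. We determine how far this property extends when a Lipschitz function of the state is added to the cost. We identify a linear space $\mathcal N$ of such functions on which the RLP remains exact for all noise with finite variance, and show that the loss of its policy is at most quadratic in the distance from $\mathcal N$. The main result is the converse. For convex costs, invertible dynamics and nondegenerate Gaussian noise, the RLP is exact only on $\mathcal N$. For every other added function it selects a suboptimal input at almost every state. This holds for any number of states and inputs. For fully actuated systems, exactness forces the state cost to be quadratic even among nonconvex costs of polynomial growth.

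**Keywords:** Approximate dynamic programming, Optimal control, Linear programming, Stochastic systems, Rigidity.

## 1 Introduction

Dynamic programming reduces an optimal control problem to a fixed point equation [3, 4]. Since the operator in this equation is monotone, its fixed point can be computed by a linear program (LP) [15]. This observation underlies a family of approximation methods [9].

When no model is available, it is convenient to write the LP for the $q$-function, whose minimizer is the policy. For stochastic systems, the exact LP needs a second unknown function and a second family of constraints [5]. Exact convex formulations also exist [14]. Martinelli, Gargiani and Lygeros [17] removed both additions by relaxing the Bellman operator. Their main result [17, Thm. 3] concerns linear quadratic (LQ) problems: the solution $\hat q$ of the resulting *relaxed linear program* (RLP) differs from the optimal $q$-function $q^*$ by a constant, so both yield the same policy. They observed approximate agreement in a nonlinear experiment and proposed studying larger classes of dynamics and costs. The strongest extension we know of covers affine systems with generalized quadratic costs [16, Prop. 3]. Later work has concentrated on the boundedness of sampled programs [10, 18].

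Two other lines of research are related. The relaxed operator is the Bellman operator of a problem with a one-step delay [1, 12], and the value lost through delay has been bounded under smoothness assumptions [13]. Those bounds concern delayed policies, whereas the RLP policy uses the current state. For certainty equivalent control, there are sufficient conditions for optimality [7] and small-noise error estimates [19]. Neither line of work tells us for which costs the RLP is exact.

We answer this question for affine systems whose cost is a quadratic plus a function $g$ of the state. The contributions are the following.

- A fixed point characterization for every Lipschitz $g$. The RLP is exact on an explicit space $\mathcal N$, and its errors are bounded, with optimal exponents, by the distance of $g$ from $\mathcal N$ (Theorem 1). The fixed point formulas of [16, 17] are the case $g=0$.
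- A converse for convex costs in all dimensions. With invertible dynamics and Gaussian noise, the RLP is exact **if and only if** $g\in\mathcal N$, which happens if and only if the optimal policy is affine (Theorem 2).
- A converse for nonconvex costs of polynomial growth. Under full actuation, agreement of the two policies on any nonempty open set forces $g$ to be quadratic (Theorem 3).

Both converses require exactness for only one noise distribution. The next section collects the background.

## 2 The linear programming formulation

### 2.1 Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}=\sup-\inf$. A function $\phi$ is *invariant along* $e$ if $\phi(\cdot+te)=\phi$ for all real $t$. It is *$V$-invariant* if this holds for every $e$ in the subspace $V$. We use four classical results.

**(F1) Hadamard** [23, Ch. 5]. An entire function $j:\mathbb C\to\mathbb C$ without zeros that satisfies $|j(t)|\le Ce^{C|t|^2}$ is the exponential of a polynomial of degree at most two. Hence $j$ is constant if, in addition, it is real on $\mathbb R$ and both $j$ and $1/j$ have polynomial growth on $\mathbb R$.

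**(F2) Krylov–Safonov** (a consequence of the Harnack inequality in [11, §9.8]). Let $J$ be a continuous symmetric matrix field on $\mathbb R^m$ with $\lambda I\preceq J\preceq\lambda' I$ and $\lambda>0$. Every bounded $C^2$ solution of $\operatorname{Tr}(J\nabla^2h)=0$ on $\mathbb R^m$ is constant.

**(F3) Wiener** [22, Ch. 9]. If the Fourier transform of $\rho\in L^1(\mathbb R^n)$ has no zeros, then convolution with $\rho$ is injective on bounded continuous functions.

**(F4) Jörgens–Calabi–Pogorelov** [21]. A smooth convex function on $\mathbb R^m$ whose Hessian determinant is a positive constant is a quadratic polynomial.

A *Gaussian smoothing* of $\phi$ is a function $\psi(z)=\mathbb E\,\phi(z+\zeta)$, where $\zeta$ is a centered Gaussian vector with nonsingular covariance.

**Lemma 1.** *Let $\psi$ be a Gaussian smoothing of a continuous function $\phi$ of polynomial growth. Then $\psi$ extends to an entire function on $\mathbb C^n$, and each derivative satisfies a bound*
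$$|\partial^\alpha\psi(z)|\le C(1+|z|)^Ce^{C|\operatorname{Im}z|^2}.$$
*If $\phi$ is Lipschitz, all derivatives of positive order are bounded on $\mathbb R^n$. If $\psi=0$, then $\phi=0$.*

**Proof.** Write $\psi(z)=\int\phi(s)\rho(s-z)\,ds$. The Gaussian density $\rho$ is entire, and
$$|\partial^\alpha\rho(s-z)|\le C(1+|s-z|)^{|\alpha|}\rho(s-\operatorname{Re}z)\,e^{C|\operatorname{Im}z|^2}.$$
This gives the first claim. For the second, place one derivative on $\phi$. For the third, take Fourier transforms of tempered distributions and note that the transform of $\rho$ has no zeros. ∎

### 2.2 Stochastic optimal control

Let $x_{k+1}=f(x_k,u_k,\xi_k)$, with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and i.i.d. noise $\xi_k$. We abbreviate $x^+=f(x,u,\xi)$. Given a stage cost $\ell$ and a discount factor $\gamma\in(0,1)$, a policy $\pi$ has cost
$$v_\pi(x)=\mathbb E\sum_{k\ge0}\gamma^k\ell(x_k,\pi(x_k)),\qquad x_0=x .$$
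The optimal cost is $v^*$, and $q^*(x,u)=\ell(x,u)+\gamma\mathbb E\,v^*(x^+)$.

The Bellman operator and the relaxed operator of [17] are
$$\mathcal Fq(x,u)=\ell(x,u)+\gamma\,\mathbb E\inf_wq(x^+,w),\qquad
\hat{\mathcal F}q(x,u)=\ell(x,u)+\gamma\inf_w\mathbb E\,q(x^+,w).$$
Given a finite positive measure $c$ with finite second moments, the RLP maximizes $\int q\,dc$ subject to
$$q(x,u)\le\ell(x,u)+\gamma\,\mathbb E\,q(x^+,w)\qquad\text{for all }(x,u,w).\tag{1}$$
We denote its solution by $\hat q$. Proposition 2 specifies the function space and proves existence in our setting. The policies $\pi^*$ and $\hat\pi$ are measurable selections of minimizers of $q^*(x,\cdot)$ and $\hat q(x,\cdot)$. The RLP is *exact* if $\hat\pi$ is optimal.

## 3 The relaxation gap

Let $a=q^*-v^*\ge0$ be the advantage function, and define the *relaxation gap*
$$\Gamma(x,u)=\inf_w\mathbb E\,a(x^+,w).$$
Thus $\gamma\Gamma=\hat{\mathcal F}q^*-q^*$. The usual residual argument of discounted dynamic programming [4] gives the following statement. It holds for arbitrary dynamics whenever the expectations involved are finite.

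**Proposition 1.** *Suppose that $q^*=\mathcal Fq^*$, $\hat q=\hat{\mathcal F}\hat q$, and $\hat q-q^*$ is bounded. Then*
$$\frac{\gamma\inf\Gamma}{1-\gamma}\le\hat q-q^*\le\frac{\gamma\sup\Gamma}{1-\gamma},
\qquad a(x,\hat\pi(x))\le\frac{\gamma\operatorname{osc}\Gamma}{1-\gamma}.$$
*Moreover, $\hat q-q^*$ is constant if and only if $\Gamma$ is constant.*

**Proof.** The difference $d=\hat q-q^*$ satisfies $d(x,u)=\gamma\inf_w\mathbb E\,(a+d)(x^+,w)$. Hence
$$\gamma(\Gamma+\inf d)\le d\le\gamma(\Gamma+\sup d).$$
This gives the bounds on $d$ and the last assertion. Since $\hat\pi(x)$ minimizes $(a+d)(x,\cdot)$ and $\inf_ua(x,u)=0$, we also have $a(x,\hat\pi(x))\le\operatorname{osc}d$. ∎

This criterion involves the unknown function $q^*$, and it does not decide whether the policies can agree when the shift is not constant. We now resolve both points in terms of the problem data.

## 4 Fixed point analysis for non-quadratic costs

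### 4.1 The two fixed points

Consider
$$x^+=Ax+Bu+f_0+\xi,\qquad \ell(x,u)=\ell_0(x,u)+g(x).\tag{2}$$
Here $\ell_0$ is a polynomial of degree two, whose quadratic part has the matrix
$$L=\begin{bmatrix}L_{xx}&L_{xu}\\ L_{xu}^\top&L_{uu}\end{bmatrix}.$$

**Assumption 1.** The function $g$ is Lipschitz, $L\succeq0$ and $L_{uu}\succ0$. The noise has mean zero and covariance $\Sigma$. The Riccati equations
$$H=L_{uu}+\gamma B^\top PB,\qquad K=-H^{-1}(L_{xu}^\top+\gamma B^\top PA),\qquad P=L_{xx}+\gamma A^\top PA-K^\top HK$$
have a solution $P\succeq0$ for which $\sqrt\gamma A_c$ is Schur stable, where $A_c=A+BK$.

The last condition holds under the usual stabilizability and detectability hypotheses. We optimize over nonanticipative inputs satisfying $\sum_k\gamma^k\mathbb E(|x_k|^2+|u_k|^2)<\infty$, which we call *admissible*. If $L\succ0$, all other inputs have infinite cost.

By the solution of the affine quadratic problem [2, 16], there are a quadratic polynomial $v_0$ with leading part $x^\top Px$ and a policy $\pi_0(x)=Kx+k_0$ such that
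$$q_0(x,u):=\ell_0(x,u)+\gamma\mathbb E\,v_0(x^+)=v_0(x)+(u-\pi_0(x))^\top H(u-\pi_0(x)).\tag{3}$$
The shift found in [16, 17] is
$$\Delta e=\frac{\gamma\tau}{1-\gamma},\qquad\tau=\operatorname{Tr}(K^\top HK\Sigma).$$

After a linear change of input coordinates, we may assume $H=\frac12I$. Let $V=\operatorname{range}B$ and let $F(x)=Ax+B\pi_0(x)+f_0$, an affine map with linear part $A_c$. For a square matrix $N$, define
$$S_N\phi(z)=\mathbb E\,\phi(z+N\xi),\qquad S=S_I,\qquad
M\phi(z)=\min_\eta\big\{\tfrac12|\eta|^2+\phi(z+B\eta)\big\}.$$

We look for fixed points of the form
$$q_\omega(x,u)=q_0(x,u)+g(x)+\omega(Ax+Bu+f_0).$$
By (3),
$$\begin{aligned}
q_\omega(x,\pi_0(x)+\eta)&=v_0(x)+g(x)+\tfrac12|\eta|^2+\omega(F(x)+B\eta),\\
\mathbb E\,q_\omega(y+\xi,\pi_0(y)+\eta)&=S(v_0+g)(y)+\tau+\tfrac12|\eta|^2+S_A\omega(F(y)+B\eta).
\end{aligned}$$
Minimizing over $\eta$ gives $\mathcal Fq_\omega=q_{T\omega}$ and $\hat{\mathcal F}q_\omega=q_{\hat T\omega}$, where
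$$\begin{aligned}
T\omega&=\gamma Sg+\gamma\,(S_{A_c}M\omega)\circ F=\gamma S[g+(M\omega)\circ F],\\
\hat T\omega&=\gamma Sg+\gamma\,(MS_A\omega)\circ F+\gamma\tau .
\end{aligned}\tag{4}$$

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with $\sqrt\gamma\|A_c\|<1$, and measure Lipschitz constants in this norm. Put
$$\kappa=\gamma\|A_c\|<1,\qquad\beta=\max_{|\eta|\le1}\|B\eta\|,\qquad\Lambda=\frac{\gamma\operatorname{Lip}(g)}{1-\kappa}.$$
Neither $S_N$ nor $M$ increases Lipschitz constants. Every minimizer $\eta$ in the definition of $M\phi$ satisfies the first of the bounds
$$|\eta|\le\beta\operatorname{Lip}(\phi),\qquad0\le\phi-M\phi\le\tfrac12\beta^2\operatorname{Lip}(\phi)^2.\tag{5}$$
To see this, compare $\eta$ with $(1-t)\eta$ and let $t\downarrow0$. The second bound follows by minimizing $\frac12|\eta|^2-\beta\operatorname{Lip}(\phi)|\eta|$.

**Proposition 2.** *Under Assumption 1, $T$ and $\hat T$ have unique Lipschitz fixed points $\omega^*$ and $\hat\omega$. Both are $\Lambda$-Lipschitz, and the iterates from any Lipschitz function converge to them pointwise. Moreover:*

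1. *$q^*=q_{\omega^*}$, and every admissible policy satisfies*
$$v_\pi(x)-v^*(x)=\mathbb E\sum_{k\ge0}\gamma^ka(x_k,\pi(x_k)).\tag{6}$$
2. *$\hat q=q_{\hat\omega}$ is the pointwise largest measurable function of quadratic growth that satisfies (1). It therefore solves the RLP over this space.*
3. *If $\ell$ is convex, then $\gamma y^\top Py+\omega(y)$ is convex for $\omega=\omega^*$ and for $\omega=\hat\omega$.*

**Proof.** For $\Lambda'\ge\Lambda$, both operators preserve the set of $\Lambda'$-Lipschitz functions, because $\gamma\operatorname{Lip}(g)+\kappa\Lambda'\le\Lambda'$. This set is complete for the norm $\|\omega\|_r=\sup|\omega|/r$, where $r(y)=C_0+\|y\|$. By (5), the minimizations may be restricted to $\|B\eta\|\le\beta^2\Lambda'$. Therefore
$$|T\omega_1-T\omega_2|(y)\le\big(\kappa\|y\|+\gamma C_0+C_1\big)\|\omega_1-\omega_2\|_r,$$
with $C_1$ independent of $C_0$. The same bound holds for $\hat T$. For large $C_0$, both maps are contractions, which proves the opening claims.

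(1) The function $\bar v=\min_uq_{\omega^*}(\cdot,u)$ has quadratic growth, and
$$\ell(x,u)=\big(q_{\omega^*}(x,u)-\bar v(x)\big)+\bar v(x)-\gamma\mathbb E\,\bar v(x^+).$$
Along an admissible input, the last two terms telescope to $\bar v(x_0)$. By (5), a policy that minimizes $q_{\omega^*}$ or $q_{\hat\omega}$ differs from $\pi_0$ by a bounded function. It is admissible because $\sqrt\gamma\|A_c\|<1$. Hence $\bar v=v^*$, $q_{\omega^*}=q^*$, and (6) holds.

(2) The fixed point $q_{\hat\omega}$ satisfies (1). Let $q$ be any function of quadratic growth that satisfies (1). Choose a measurable minimizer $\pi_0(y)+\eta(y)$ of $\mathbb E\,q_{\hat\omega}(y+\xi,\cdot)$, noting that $\eta$ is bounded. Starting from $(x_0,u_0)$, set $y_k=Ax_k+Bu_k+f_0$ and $u_{k+1}=\pi_0(y_k)+\eta(y_k)$. Then
$$y_{k+1}=F(y_k)+B\eta(y_k)+A\xi_k,$$
so this input is admissible. Iterating (1) gives
$$(q-q_{\hat\omega})(x_0,u_0)\le\gamma^k\,\mathbb E\,(q-q_{\hat\omega})(x_k,u_k)\longrightarrow0 .$$

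(3) Put $W_\omega=\gamma Sv_0+\omega$, so that $q_\omega=\ell+W_\omega(Ax+Bu+f_0)$. If $W_\omega$ is convex, then so are
$$W_{T\omega}(y)=\gamma\mathbb E\min_wq_\omega(y+\xi,w),\qquad W_{\hat T\omega}(y)=\gamma\min_w\mathbb E\,q_\omega(y+\xi,w).$$
Iterate from $\omega=0$ and pass to the limit. ∎

### 4.2 Exactness and error bounds

**Definition 1.** The space $\mathcal N$ consists of the functions
$$g(x)=\alpha(x)+\phi(x)-\gamma\,\mathbb E\,\phi(Ax+f_0+\xi),\tag{7}$$
where $\alpha$ is affine and $\phi$ is Lipschitz and $V$-invariant.

The last two terms in (7) form a potential-based shaping term, in the sense of Ng, Harada and Russell [20], that does not depend on the input. If $\operatorname{rank}B<n$, then $\mathcal N$ is infinite dimensional. If $\operatorname{rank}B=n$, it consists of the affine functions.

**Theorem 1.** *Let Assumption 1 hold, and put $\delta=\inf_{g_0\in\mathcal N}\operatorname{Lip}(g-g_0)$ and $\sigma=\mathbb E|\xi|$. There is a constant $C$, depending only on $A,B,L,\gamma$, such that everywhere*
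$$|\hat q-q^*-\Delta e|\le C\delta\sigma,\qquad|\hat\pi-\pi^*|\le C\delta,\qquad0\le v_{\hat\pi}-v^*\le C\delta\min\{\delta,\sigma\}.\tag{8}$$
*If $g\in\mathcal N$, then $\hat q=q^*+\Delta e$, and $\hat\pi=\pi^*$ is affine.*

**Proof.** (i) *Bounds in terms of $\operatorname{Lip}(g)$.* Let $\sigma'=\mathbb E\|A\xi\|+\mathbb E\|A_c\xi\|$. Comparing both $MS_A\omega^*$ and $S_{A_c}M\omega^*$ with $M\omega^*$, we obtain from (4)
$$|\hat T\omega^*-\omega^*-\gamma\tau|\le\gamma\Lambda\sigma',\qquad\text{and hence}\qquad|\Gamma-\tau|\le\Lambda\sigma'.$$
The operator $\hat T$ preserves order, and $\hat T(\omega+t)=\hat T\omega+\gamma t$ for constants $t$. The iterates $\hat T^k\omega^*$ therefore stay within a fixed uniform distance of $\omega^*$. Thus $\hat q-q^*$ is bounded, and Proposition 1 yields
$$|\hat q-q^*-\Delta e|\le\frac{\gamma\Lambda\sigma'}{1-\gamma},\qquad a(x,\hat\pi(x))\le\frac{2\gamma\Lambda\sigma'}{1-\gamma}.$$

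By (5), both policies lie within $\beta\Lambda$ of $\pi_0$. With $z=F(x)$ and $\eta=\hat\pi(x)-\pi_0(x)$, (5) also gives
$$a(x,\hat\pi(x))=\tfrac12|\eta|^2+\omega^*(z+B\eta)-M\omega^*(z)\le2\beta^2\Lambda^2 .$$
Together with (6), these estimates prove (8) with $\operatorname{Lip}(g)$ in place of $\delta$.

(ii) *Removing an element of $\mathcal N$.* Let $g_0$ have the form (7). Moving $\alpha$ into $\ell_0$ leaves $L,P,K,H$ and the constants unchanged. By $V$-invariance, the rest of $g_0$ equals $\phi(x)-\gamma\mathbb E\,\phi(x^+)$ for every $u$. Subtract this term from $\ell$. The cost of every admissible input then decreases by $\phi(x_0)$, and $q$ satisfies the old constraints (1) exactly when $q-\phi$ satisfies the new ones. So $q^*,\hat q,v^*$ and $v_\pi$ all decrease by $\phi(x)$, and the quantities in (8) do not change.

Apply (i) to $g-g_0$ and take the infimum over $g_0$. If $g=g_0$, both policies equal the affine policy (3) associated with $\ell_0+\alpha$. ∎

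### 4.3 The converse

**Assumption 2.** The cost $\ell$ is convex, and $A$ and $A_c$ are invertible. The noise $\xi$ is the sum of a centered Gaussian vector with nonsingular covariance and an independent random vector. The characteristic function of $\xi$ has no zeros.

Every nondegenerate centered Gaussian noise qualifies. Convexity of $\ell$ is the counterpart of the condition $L\succeq0$ in [17]. If $L_{xu}=0$, then $A_c=(I+\gamma BL_{uu}^{-1}B^\top P)^{-1}A$, so the invertibility condition reduces to $\det A\ne0$.

We record two consequences. First, for invertible $N$ and Lipschitz $\phi$, the function $S_N\phi$ is a Gaussian smoothing of a Lipschitz function. If $\phi$ is Lipschitz, or bounded and continuous, then (F3) applied to $\phi(\cdot+te)-\phi$ shows that
$$S_N\phi\text{ is invariant along }e\quad\Longrightarrow\quad\phi\text{ is invariant along }e.\tag{9}$$

Second, suppose that $\psi$ is Lipschitz and real analytic, and that
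$$J_\psi:=I+B^\top\nabla^2\psi\,B\succeq2L_{uu}.\tag{10}$$
Then the minimizer $\eta_\psi(z)$ in $M\psi(z)$ is unique. By the implicit function theorem, $\eta_\psi$ and $M\psi$ are real analytic. With $s_\psi(z)=z+B\eta_\psi(z)$, the optimality condition and the envelope formula give
$$\eta_\psi(z)=-B^\top\nabla\psi(s_\psi(z))=-B^\top\nabla M\psi(z).\tag{11}$$
The map $s_\psi$ is onto, since it sends $s+BB^\top\nabla\psi(s)$ to $s$.

These facts apply to $\omega^*$ and $S_A\hat\omega$. Both are Gaussian smoothings, and (10) follows from Proposition 2(3) and the identity $\frac12I=L_{uu}+\gamma B^\top PB$. By (4), $\hat\omega$ is then real analytic, so the same facts apply to it. In particular, the policies
$$\pi^*=\pi_0+\eta_{\omega^*}\circ F,\qquad\hat\pi=\pi_0+\eta_{\hat\omega}\circ F\tag{12}$$
are unique and real analytic.

The next lemma is the main step. Its use of (F1) follows the idea behind Cramér's characterization of the Gaussian law [8]. Linearizing a determinant equation and applying a Harnack inequality is a standard technique for Monge–Ampère equations, see for instance [6].

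**Lemma 2.** *Let $\psi$ and $\chi$ be Gaussian smoothings of Lipschitz functions, and let $\psi$ satisfy (10). If $M\psi-\chi$ is invariant along $e$, then $B^\top\nabla\psi$ is invariant along $e$.*

**Proof.** Write $\mu=M\psi$, $s=s_\psi$ and $G=I-B^\top\nabla^2\mu\,B$. By (11), $G=I+(\mathrm D\eta_\psi)B$ and $(\mathrm Ds)B=BG$. Differentiating the first equality in (11) along the columns of $B$ therefore gives
$$J_\psi(s(z))\,G(z)=I.\tag{13}$$

Fix $z\in\mathbb R^n$. The derivatives of $\mu-\chi$ are invariant along $e$, so for real $t$,
$$\begin{aligned}
s(z+te)&=s(z)+te-BB^\top\big[\nabla\chi(z+te)-\nabla\chi(z)\big],\\
G(z+te)&=G(z)-B^\top\big[\nabla^2\chi(z+te)-\nabla^2\chi(z)\big]B.
\end{aligned}$$
The right-hand sides are entire in $t$, and $J_\psi$ is entire. By the identity theorem, (13) continues to hold for these extensions at every complex $t$. Thus $j(t)=\det G(z+te)$ extends to an entire function without zeros.

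Lemma 1 gives $|j(t)|\le Ce^{C|t|^2}$. On $\mathbb R^n$, the matrix $J_\psi$ is bounded above by Lemma 1 and below by (10). Hence $j$ and $1/j$ are bounded for real $t$. By (F1), $j$ is constant.

Put $h=e^\top\nabla\mu$, which is bounded because $\mu$ is Lipschitz. Differentiating $\log j$ at $t=0$ and using (13), we find
$$\operatorname{Tr}\big(J_\psi(s(z))\,B^\top\nabla^2h(z)\,B\big)=0\qquad\text{for all }z\in\mathbb R^n.$$
For each $z$, the function $\theta\mapsto h(z+B\theta)$ is therefore a bounded solution of a uniformly elliptic equation on $\mathbb R^m$. By (F2) it is constant, so $B^\top\nabla h=0$.

By (11), this says that $\eta_\psi$ is invariant along $e$. Consequently $s(z+te)=s(z)+te$, and
$$B^\top\nabla\psi(s(z)+te)=-\eta_\psi(z)=B^\top\nabla\psi(s(z)).$$
Since $s$ is onto, the claim follows. ∎

**Theorem 2.** *Under Assumptions 1 and 2, the following statements are equivalent.*

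- *(a) $g\in\mathcal N$.*
- *(b) $\hat q-q^*$ is constant.*
- *(c) $v_{\hat\pi}(x)=v^*(x)$ for at least one initial state $x$.*
- *(d) $\hat\pi=\pi^*$ on a set of positive Lebesgue measure.*
- *(e) $\pi^*$ is affine.*

*If they hold, the constant in (b) is $\Delta e$. Otherwise $\hat\pi(x)\ne\pi^*(x)$ for almost every $x$, and $v_{\hat\pi}(x)>v^*(x)$ for every $x$.*

**Proof.** Theorem 1 gives (a)⇒(b) and the value of the constant. The implication (b)⇒(c) is immediate. If (c) holds, then (6) gives $a(x_1,\hat\pi(x_1))=0$ almost surely. The state $x_1$ has a density and the minimizer of $q^*(x_1,\cdot)$ is unique, so (d) follows.

We prove (d)⇒(e) in three steps.

(i) *The difference $D=\hat\omega-\omega^*$ is $V$-invariant.* The two policies are real analytic, so (d) implies that they agree everywhere. Since $F$ is onto, (12) gives $\eta_{\hat\omega}=\eta_{\omega^*}$. By (11) and the surjectivity of $s_{\omega^*}$,
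$$p:=B^\top\nabla\omega^*=B^\top\nabla\hat\omega .$$
Let $U$ be the subspace of all vectors along which $D$ is invariant. We have shown that $V\subseteq U$.

(ii) *If $e\in A_cU$, then $p$ is invariant along $e$ and $e\in U$.* Put $\psi=S_A\hat\omega$ and $\chi=S_{A_c}M\omega^*$. Subtracting the fixed point equations (4) gives
$$D=\gamma\tau+\gamma\,(M\psi-\chi)\circ F.$$
Since $e\in A_cU$ and $F$ is onto, $M\psi-\chi$ is invariant along $e$. Lemma 2 shows that $B^\top\nabla\psi=S_Ap$ is invariant along $e$. By (9), so is $p$.

Write $\phi^{[t]}=\phi(\cdot+te)-\phi$. The invariance of $p$ means that $\hat\omega^{[t]}$ and $(\omega^*)^{[t]}$ are $V$-invariant. We use two observations:

- If $\phi^{[t]}$ is $V$-invariant, it can be taken outside the minimum, so $(M\phi)^{[t]}=\phi^{[t]}$.
- The operators $S_A$ and $S_{A_c}$ agree on $V$-invariant functions, because $A_c\xi-A\xi=BK\xi\in V$.

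It follows that
$$0=(M\psi-\chi)^{[t]}=S_A\hat\omega^{[t]}-S_{A_c}(\omega^*)^{[t]}=(S_AD)^{[t]}.$$
By (9), $e\in U$.

(iii) *The function $p$ is constant.* Step (ii) gives $A_cU\subseteq U$. Since $A_c$ is invertible, $A_cU=U\supseteq V$. Step (ii) now shows that $p$ is $V$-invariant, and therefore
$$\omega^*(s+B\theta)=\omega^*(s)+\theta^\top p(s).$$
Comparing two points $s,s'$ gives $|\theta^\top(p(s)-p(s'))|\le2\Lambda\|s-s'\|$ for every $\theta\in\mathbb R^m$. Hence $p$ is constant, and $\pi^*=\pi_0-p$ is affine.

It remains to prove (e)⇒(a). The function $\pi^*-\pi_0$ is affine and bounded, so it is constant. By (11), (12) and surjectivity, $p=B^\top\nabla\omega^*$ is constant. Let $l(s)=\nabla\omega^*(0)^\top s$. Then $\omega^*-l$ is $V$-invariant and $M\omega^*=\omega^*-\frac12|p|^2$. Define
$$\phi=g+(M\omega^*)\circ F-l/\gamma .$$
By (4), $\gamma S\phi=\omega^*-l$, so $\phi$ is $V$-invariant by (9). Rearranging,
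$$g=\phi-\gamma(S\phi)\circ F+\big(l/\gamma-l\circ F+\tfrac12|p|^2\big).$$
The bracket is affine, and $S\phi(F(x))=S\phi(Ax+f_0)$. This is the form (7). ∎

### 4.4 Nonconvex costs of polynomial growth

We now drop Assumptions 1 and 2. Consider
$$x^+=Ax+Bu+\xi,\qquad\ell(x,u)=g(x)+\tfrac12|u|^2,\tag{14}$$
where $g\ge0$ is continuous and has polynomial growth. Any positive definite input weight can be brought to this form. The operators $S_N$ and $M$ are defined as before, with the matrix $B$ of (14).

**Theorem 3.** *In (14), let $A$ be invertible and let $\xi$ be centered Gaussian with nonsingular covariance. Let $q^*$ and $\hat q$ be nonnegative continuous fixed points of $\mathcal F$ and $\hat{\mathcal F}$ with polynomial growth.*

1. *If $\hat q-q^*$ is constant, then $q^*(x,\cdot)$ is a quadratic polynomial for every $x$.*
2. *Let $\operatorname{rank}B=n$. If $q^*(x,\cdot)$ and $\hat q(x,\cdot)$ have a common minimizer for every $x$ in a nonempty open set, then $g$ is a polynomial of degree at most two.*

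**Proof.** The fixed point equations give $q^*=\ell+W(Ax+Bu)$ and $\hat q=\ell+\hat W(Ax+Bu)$. Here $W$ and $\hat W$ are nonnegative continuous functions of polynomial growth, and
$$W=\gamma Sg+\gamma\,\chi\circ A,\qquad\hat W=\gamma Sg+\gamma\,(M\psi)\circ A,\tag{15}$$
with $\chi=S_AMW$ and $\psi=S_A\hat W$. The functions $W,\chi,\psi$ are entire by Lemma 1.

(i) *In both cases, $\hat W-W$ is constant on a nonempty open set.* This is immediate in case 1. In case 2, put $R=(BB^\top)^{-1}$. For $\phi\in\{W,\hat W\}$,
$$M\phi(z)=\min_s\big\{\tfrac12(s-z)^\top R(s-z)+\phi(s)\big\}.$$
This is a quadratic plus a finite concave function, so it is locally Lipschitz and differentiable almost everywhere. At a point of differentiability the minimizer $s$ is unique, and $\nabla M\phi(z)=R(z-s)$. The hypothesis thus makes $M\hat W-MW$ constant on some ball.

By Sard's theorem, this ball contains a point $z_0$ at which $MW$ is differentiable and which is a regular value of $Z_W=\mathrm{id}+BB^\top\nabla W$. Every minimizer for $MW(z)$ solves $Z_W(s)=z$. As $z\to z_0$, these minimizers converge to the unique minimizer $s_0$ at $z_0$. They are therefore given by the local inverse of $Z_W$, and they fill a neighborhood of $s_0$. Since they also attain $M\hat W(z)$, the difference $\hat W-W$ is constant on that neighborhood.

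(ii) *The determinant of $I+B^\top\nabla^2\psi\,B$ is a nonzero constant.* By (i) and (15), $M\psi-\chi$ is constant on a nonempty open set. Take $z$ in this set and a minimizer $\eta$ for $M\psi(z)$, and put $s=z+B\eta$. Then $\eta=-B^\top\nabla\psi(s)$. The function $\frac12|\eta|^2+\psi(\cdot+B\eta)$ touches $M\psi$ from above at $z$, so $\nabla\psi(s)=\nabla\chi(z)$. Hence the entire maps
$$Y=\mathrm{id}-BB^\top\nabla\chi,\qquad Z=\mathrm{id}+BB^\top\nabla\psi$$
satisfy $Z\circ Y=\mathrm{id}$ on an open subset of $\mathbb R^n$, and therefore on $\mathbb C^n$.

It follows that $\mathrm DY$ is everywhere invertible, so $Y(\mathbb C^n)$ is open. On this set $Y\circ Z=\mathrm{id}$, and this identity also extends to $\mathbb C^n$. Thus
$$j=\det\mathrm DZ=\det(I+B^\top\nabla^2\psi\,B)$$
has no complex zeros, and $1/j=(\det\mathrm DY)\circ Z$. By Lemma 1, both $j$ and $1/j$ have polynomial growth on $\mathbb R^n$, and $j$ satisfies the growth bound in (F1). Applying (F1) along each real line shows that $j$ is constant.

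(iii) *Conclusion.* For each $z$, the Hessian of $\eta\mapsto\frac12|\eta|^2+\psi(z+B\eta)$ is everywhere nonsingular, and it is positive semidefinite at a minimizer. It is therefore positive definite everywhere. By (F4), this function is quadratic.

All third-order finite differences of $\psi$ along $V$ thus vanish. By the injectivity in Lemma 1, so do those of $\hat W$. Since $\hat W$ is continuous, it is a polynomial of degree at most two on each translate of $V$. This proves claim 1.

In case 2 we have $V=\mathbb R^n$, so $\psi$, $\hat W$ and $M\psi$ have degree at most two. By (15), so does $Sg$. The same finite difference argument gives the claim for $g$. ∎

When $\operatorname{rank}B=n$, the fixed points in Theorem 3 exist. Value iteration from zero is increasing, and it stays below a polynomial because the input can reset the mean of the next state to zero. The theorem therefore applies, for example, to quartic and double-well costs.

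## 5 Examples

**Example 1: a nonsmooth state penalty.** Take the system of [17, Experiment 1],
$$A=\begin{bmatrix}1&0.1\\0.5&-0.5\end{bmatrix},\qquad B=\begin{bmatrix}1\\0.5\end{bmatrix},$$
with its quadratic cost and Gaussian noise. Add $g(x)=\varepsilon(|x_1|+|x_2|)$ with $\varepsilon>0$. Assumptions 1 and 2 hold.

The last term of (7) is smooth, so the set where an element of $\mathcal N$ fails to be differentiable is invariant under translation by $V$. The union of the coordinate axes does not have this property, so $g\notin\mathcal N$. By Theorem 2, the RLP policy is strictly suboptimal from every initial state, for every $\varepsilon>0$.

In contrast, the $V$-invariant function $\phi(x)=\varepsilon|x_1-2x_2|$ produces
$$g(x)=\varepsilon|x_1-2x_2|-\gamma\varepsilon\,\mathbb E\,|1.1x_2+\xi_1-2\xi_2|.$$
For this nonsmooth cost the RLP is exact, by Theorem 1.

**Example 2: the exponents of $\delta$ in (8) are optimal.** Take a scalar system with $A=1$, $B\ne0$, $f_0=0$ and Gaussian noise of fixed variance $\Sigma>0$. Let $\ell_0=L_{xx}x^2+L_{uu}u^2$ with positive weights, and let $g=\varepsilon\cos x$. Then $0<A_c<1$, $F(y)=A_cy$ and $\delta=\varepsilon$. Assumption 2 holds for small $\varepsilon$.

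Both fixed points are bounded. By (5), deleting $M$ from (4) causes a uniform error $O(\varepsilon^2)$. Hence, uniformly,
$$\omega^*=\varepsilon\sum_{k\ge0}c_k\cos(A_c^ky)+O(\varepsilon^2),\qquad
\hat\omega=\Delta e+\varepsilon\sum_{k\ge0}\hat c_k\cos(A_c^ky)+O(\varepsilon^2).$$
The coefficients are summable and independent of $\varepsilon$, with
$$c_0=\hat c_0=\gamma e^{-\Sigma/2},\qquad c_1=\gamma c_0e^{-A_c^2\Sigma/2}\ne\gamma c_0e^{-\Sigma/2}=\hat c_1 .$$
The frequencies are distinct, so the difference of the two series is not constant. In particular, $\sup|\hat q-q^*-\Delta e|$ has order $\varepsilon$.

The same expansions hold for $M\omega^*$ and $M\hat\omega$. By (11), (12) and the mean value theorem, there is a state $x$ with $|\hat\pi(x)-\pi^*(x)|\ge c'\varepsilon$, where $c'>0$ is independent of $\varepsilon$. At this state, (6) and (10) give $v_{\hat\pi}(x)-v^*(x)\ge L_{uu}c'^2\varepsilon^2$.

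**Example 3: the role of Assumption 2.** In each of the following scalar problems, the cost is convex for small $\varepsilon$ and the RLP is exact, although $g\notin\mathcal N$.

- *No Gaussian component.* Let $x^+=2x+u+\xi$, $\gamma=1/3$ and $\ell=x^2+u^2+\varepsilon\cos2\pi x$. Let $\xi$ take the values $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$, so that its characteristic function is positive. Here $P=3$ and $A_c=1$. On $1$-periodic functions, $S$, $S_A$ and $S_{A_c}$ act as the identity. Thus $\hat T=T+\gamma\tau$ on these functions, and $\hat q=q^*+\Delta e$.
- *A zero of the characteristic function.* Keep this system and quadratic cost, but take any noise whose characteristic function vanishes at some $\theta$. For $g=\varepsilon\cos\theta x$ we have $Sg=0$, so $\omega^*=0$ and $\hat\omega=\Delta e$.
- *Singular dynamics.* If $x^+=u+\xi$ and $\ell=x^2+u^2+\varepsilon|x|$, then $A=A_c=K=0$ and $\hat T=T$.

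## 6 Conclusions

We extended the fixed point characterization of the relaxed Bellman operator from quadratic costs to all their Lipschitz perturbations in the state. The RLP is exact on $\mathcal N$, and its policy loses at most $C\delta\min\{\delta,\sigma\}$ elsewhere. Within the model (2), this bound covers both exact cases of [17]: quadratic cost and absence of noise.

Under Assumption 2, there are no further exact cases. The RLP returns the optimal policy precisely when a shaping term turns the problem into an affine quadratic one. For fully actuated Gaussian systems with invertible $A$, this rigidity extends to nonconvex state costs of polynomial growth.

The results concern the infinite dimensional RLP and do not account for constraint sampling or a finite basis. Characterizing agreement of the policies remains open for nonlinear dynamics, and for underactuated systems with nonconvex costs or non-Lipschitz perturbations.
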